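# Trainability and Generalization of Finite Networks in the Ordered Phase

Claude

*Autonomous unpublished manuscript*

## Abstract

In the ordered phase, the Neural Tangent Kernel (NTK) of a network of depth $L$ has a condition number $\kappa$ that is exponentially large in $L$. Xiao, Pennington and Schoenholz inferred that such networks need a time of order $\kappa$ to train, and suspected that they generalize whenever they do train. We examine both predictions for finite $\tanh$ and erf networks, with all layers trained by gradient flow, at depths where the kernel approximation no longer applies.

The first prediction fails. Up to powers of $L$, a network of width $n$ leaves the loss plateau at time $\min\{\kappa,\sqrt{n\kappa}\}$. The lower bound holds for all targets and the upper bound for affinely independent ones, down to widths polynomial in $L$.

The second prediction survives. If the last few layers are narrow, then gradient flow fits arbitrary labels in time about $\sqrt\kappa$, even when the largest width is only a small power of $\kappa$. The trained network converges to the infinite-depth mean predictor.

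## 1. Introduction

A deep random network in the ordered phase maps all inputs to nearly the same output (Poole et al., 2016; Schoenholz et al., 2017). Training quickly fits the mean of the targets and then stalls. Xiao et al. (2020) described this plateau through the spectrum of the infinite-width NTK. Its condition number grows exponentially with depth, while its mean predictor tends to a limit that still depends on the data. They left open what happens away from the NTK regime.

In the ordered phase that question arises at modest depth. To fit the data, the kernel dynamics must move the parameters a distance of about $\sqrt\kappa$. A displacement of $\sqrt n$ can already change a layer of width $n$ completely. The two scales meet at depth $\xi\log n$, where $\xi$ is the depth scale of the phase.

This paper follows training beyond that depth. Its contributions are the following; see Table 1.

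- **Trainability.** The plateau lasts for a time $\min\{\kappa,\sqrt{n\kappa}\}$ (Theorem 1). Past depth $\xi\log n$, this time grows like $e^{L/2\xi}$ and no longer like $e^{L/\xi}$.
- **An escape bound without a kernel approximation.** The upper bound comes from a deterministic inequality for the last two layers (Proposition 3). It places no restriction on how far the other layers move.
- **Generalization.** For networks with a narrow head we prove convergence to zero loss for arbitrary labels, and we identify the learned function (Theorem 2). It is the limiting mean predictor, although the kernel gives the wrong training time.

| Network | Targets | Plateau length | Outcome |
|---|---|---|---|
| Infinite width (Xiao et al.) | any | $\kappa$ | zero loss, mean predictor |
| Width $n\ge L^C\kappa$ | any | $\kappa$ | zero loss |
| Width $L^{C_0}\le n\le\kappa$ | affinely independent | $\sqrt{n\kappa}$ | loss drops by a constant |
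| Width $n\ge\kappa^{3/j}$, last $j$ layers narrow | any scalar | $\sqrt\kappa$ | zero loss, mean predictor |

**Table 1.** Gradient flow in the ordered phase. Times are given up to powers of $L$.

## 2. Related Work

The large-depth NTK was also studied by Hayou et al. (2019) and Jacot et al. (2019). Convergence proofs for smooth finite networks, such as that of Du et al. (2019), keep the kernel nearly fixed. In the ordered phase they require a width far above $\kappa$. Seleznova and Kutyniok (2022) showed that the NTK of ordered ReLU networks concentrates, and barely changes in one step, even when depth is proportional to width. Matveev et al. (2026) found numerically that the NTK of ordered $\tanh$ networks concentrates at initialization and yet changes substantially over a full training run.

The mechanism behind the square root is known for deep linear networks, where a plateau lasts about as long as the inverse of the initial signal (Saxe et al., 2014). See also Arora et al. (2018) and Shamir (2019). Plateaus of nonlinear networks have been studied for small weights or a small output scale (Atanasov et al., 2025; Bantzis et al., 2025; Rawal and DeWeese, 2026). Here the weights and biases are of order one, the depth grows, and the linear balancedness laws are unavailable. The closest precursor of Theorem 2 is the acceleration caused by a finite bottleneck in an infinitely wide network (Littwin et al., 2021).

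We borrow three ideas. Euler's identity is used to compare progress with parameter growth, as in Lyu and Li (2020). The treatment of sparse perturbations in Lemma 3 follows Allen-Zhu et al. (2019). The correlation map is viewed as a generating function, as in Liang and Tran-Bach (2022).

## 3. Background

Let $\phi$ be $\tanh$ or erf, and let $\sigma_w,\sigma_b>0$. A network with $L$ hidden layers is given by

$$h^0=\frac{\sigma_w x}{\sqrt{n_0}},\qquad z^l=W^lh^{l-1}+\sigma_b\beta^l,\qquad h^l=\frac{\sigma_w\phi(z^l)}{\sqrt{n_l}},\qquad f=z^{L+1}.$$

The parameters $\theta=(W^l,\beta^l)_l$ start at $\theta_0$, whose entries are independent $\mathcal N(0,1)$. For $z\sim\mathcal N(0,q)$ put

$$\mathcal V(q)=\sigma_w^2\,\mathbb E\phi(z)^2+\sigma_b^2,\qquad \chi(q)=\sigma_w^2\,\mathbb E\phi'(z)^2 .$$

Let $q^*$ be the fixed point of $\mathcal V$. We work in the **ordered phase** $\chi:=\chi(q^*)<1$, and set

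$$\kappa=\chi^{-L},\qquad \xi=-1/\log\chi .$$

The training inputs $x_1,\dots,x_m$ and the test input $x_0$ are distinct. As in Xiao et al., they are normalized so that $|h^0|^2+\sigma_b^2=q^*$. Subscripts $a,b$ refer to inputs.

At infinite width, $z^l$ is a Gaussian process with covariance $K^l$. Its NTK (Jacot et al., 2018) satisfies $\Theta^1=K^1$ and

$$\Theta^{l+1}_{ab}=K^{l+1}_{ab}+\sigma_w^2\,\mathbb E[\phi'(z^l_a)\phi'(z^l_b)]\,\Theta^l_{ab}.$$

**Lemma 1.** *The limit $\zeta_{ab}=\zeta(x_a,x_b)=\lim_l\chi^{-l}(q^*-K^l_{ab})$ exists and is positive for $a\ne b$. For some $c_1>0$,*

$$\Theta^l_{aa}-\Theta^l_{ab}=(c_1+o(1))\,l\chi^l\zeta_{ab}.$$

*Moreover $\sum_{a,b}c_ac_b\zeta_{ab}<0$ for every nonzero vector $c$ with $\sum_ac_a=0$.*

The asymptotics are due to Xiao et al., who assumed a nondegeneracy condition in place of the last statement. A proof is in Appendix A.

It follows that the NTK on the training set has one eigenvalue of order one and $m-1$ eigenvalues of order $L/\kappa$. Thus $\kappa$ is its condition number, up to a factor of order $L$. It also follows that the mean predictor $\Theta_{\rm test,train}\Theta_{\rm train,train}^{-1}y$ converges to the unique interpolant of the form

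$$f_\infty(x)=\mu-\sum_{a=1}^mc_a\zeta(x,x_a),\qquad \sum_ac_a=0. \tag{1}$$

## 4. Metrics for Trainability and Generalization at Finite Width

Let the targets $y_a$ be not all equal, and put $r_a=y_a-f(x_a)$. We train all parameters by

$$\dot\theta=-\nabla\mathcal L,\qquad \mathcal L=\tfrac12\sum_{a=1}^m|r_a|^2 .$$

A bar denotes the mean over the training set, and a tilde denotes the centered quantity. The best constant predictor has loss $\mathcal L_*=\frac12|\tilde y|^2$, which is the height of the plateau. We measure trainability by

$$\Delta=\mathcal L_*-\mathcal L,\qquad T_\eta=\inf\{t:\Delta(t)\ge\eta\},\qquad 0<\eta<\mathcal L_* .$$

At infinite width, $T_\eta$ is of order $\kappa/L$. We assess generalization by comparing the trained network with $f_\infty$ at the test input.

**Conventions.** We let $L\to\infty$ with the data, $\eta$, $\sigma_w$ and $\sigma_b$ fixed, and we assume $\log n=O(L)$. Constants $c,C>0$ do not depend on $L$ and may change between lines. We write $A\lesssim B$ for $A\le L^CB$, and $A\approx B$ when both $A\lesssim B$ and $B\lesssim A$. "With high probability" means with probability tending to one. The norm $|\cdot|$ is Euclidean or Frobenius, and $\|\cdot\|$ is the operator norm.

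## 5. A Toy Example: Two Linear Layers

Let two linear layers of width $n$ receive a signal of size $\rho=\kappa^{-1/2}$, so that $f=\rho\langle u,v\rangle/\sqrt n$. Start from orthogonal vectors $u,v$ of norm $\sqrt n$ and minimize $\frac12(1-f)^2$. Then

$$\dot f=2(1-f)\sqrt{\rho^4+\rho^2f^2/n}.$$

The kernel approximation drops the second term under the root. The exact time to reach $f=\frac12$ is of order

$$\sqrt{n\kappa}\;\operatorname{arsinh}\sqrt{\kappa/n}.$$

This is $\kappa$ when $n\gg\kappa$, and $\sqrt{n\kappa}$ up to a logarithm otherwise. In a deep network the signal itself changes during training, and the nonlinearity destroys homogeneity. We show next that the same law holds nonetheless.

## 6. Large-Depth Asymptotics of Gradient Flow

### 6.1 Uniform Width

The targets are affinely independent when the matrix $\tilde y$ has rank $m-1$. In that case let $s$ be its smallest nonzero singular value. Examples are two inputs with different labels, $m$ distinct one-hot labels, and an autoencoder on $m\le n_0+1$ generic inputs.

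**Theorem 1.** *There is $C_0$ such that the following hold with high probability when all hidden layers have width $n\ge L^{C_0}$.*

1. *For all targets, $T_\eta\gtrsim\min\{\kappa,\sqrt{n\kappa}\}$.*
2. *For affinely independent targets and $\eta<s^2/2$,*
$$T_\eta\approx\min\{\kappa,\sqrt{n\kappa}\}.$$
3. *If $n\ge L^C\kappa$ for a suitable $C$, then for all targets $\mathcal L(t)\le\mathcal L(0)e^{-ct/\kappa}$.*

For two inputs we have $s^2/2=\mathcal L_*$. Part 2 then gives the time to reach any fixed accuracy.

### 6.2 A Narrow Head

**Theorem 2.** *Fix $j\ge1$. Let the first $L-j$ hidden layers have width $n\ge\kappa^{3/j}$, and let the last $j$ have width $\nu$ with $L^{12}\le\nu\lesssim1$. Let the output be scalar and the labels arbitrary, not all equal. Then the following hold with high probability.*

1. *$T_\eta\approx\sqrt\kappa$, and $\mathcal L(t)\le\exp(-t/(L^C\sqrt\kappa))$ for all $t\ge L^C\sqrt\kappa$.*
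2. *The parameters converge to some $\theta_\infty$, and $f(x_0;\theta_\infty)=f_\infty(x_0)+o(1)$.*

The head can therefore be chosen to cover any depth $L=C\log n$. Part 2 concerns a single trained network, with no averaging over initializations.

### 6.3 Leaving the Plateau

Near $\theta_0$ the differences between inputs keep their initial size, and $\Delta$ creeps up to a small positive value $\Delta_1$. Appendices B and C establish this. At uniform width we have no control of the hidden features afterwards, and the next result does not need any.

**Proposition 3.** *Consider any network that ends with*

$$z_a=Wh_a+\sigma_b\beta\in\mathbb R^n,\qquad f_a=\sigma_wn^{-1/2}U\phi(z_a)+\sigma_b\beta',$$

*where the features $h_a$ depend smoothly on the other parameters and satisfy $|h_a|\le\sigma_w$. Train all parameters by gradient flow on affinely independent targets. Suppose that at time $t_1$ we have $\Delta=\Delta_1\in(0,\frac13)$ and $\|W\|,|\beta|,|U|,|\beta'|=O(\sqrt n)$. Then for $\eta<s^2/2$,*

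$$T_\eta\le t_1+C\,\frac n{\Delta_1}\log^C\frac1{\Delta_1}.$$

The proofs of this proposition and of Theorem 2 share one computation. Let $g=|\nabla\mathcal L|$, let $N$ be the path length plus a suitable offset, and put $u=Ng$. Since $\dot\Delta=g^2$ and $\dot N=g$,

$$d\log N=\frac{d\Delta}u,\qquad dt=\frac{N^2}{u^2}\,d\Delta. \tag{2}$$

We construct a direction of norm at most $N$ along which $\tilde f$ behaves like a homogeneous function of degree two. This gives $u\ge(2-o(1))\Delta$. By (2), $N^2$ then grows essentially no faster than $\Delta$, so each doubling of $\Delta$ takes a time of about $n/\Delta_1$.

The constant 2 must be obtained exactly, since a smaller one changes the exponent of $\kappa$. This requires treating saturated neurons separately (Appendix D). With a narrow head the degree is $j+1$, and $N$ stays small enough for the wide layers to remain linearized (Appendix E).

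## 7. Conclusion and Future Work

The two predictions of the kernel theory come apart at finite width. The condition number stops giving the training time at depth $\xi\log n$. The mean predictor, at least with a narrow head, remains correct at any constant multiple of that depth.

Three limitations should be stated.

- At uniform width $n\ll\kappa$, our upper bound needs affinely independent targets. This excludes classification with several examples per class.
- In that same regime we prove only the first drop in the loss when $m>2$, and we do not identify the learned function.
- All times refer to gradient flow. The top eigenvalue of the tangent kernel can grow as the network leaves the plateau, so these times do not automatically count the steps of gradient descent.

## References

- Allen-Zhu, Li, Song (2019). A convergence theory for deep learning via over-parameterization. ICML.
- Arora, Cohen, Hazan (2018). On the optimization of deep networks: implicit acceleration by overparameterization. ICML.
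- Atanasov, Meterez, Simon, Pehlevan (2025). The optimization landscape of SGD across the feature learning strength. ICLR.
- Bantzis, Simon, Jacot (2025). Saddle-to-saddle dynamics in deep ReLU networks. arXiv:2505.21722.
- Du, Lee, Li, Wang, Zhai (2019). Gradient descent finds global minima of deep neural networks. ICML.
- Hayou, Doucet, Rousseau (2019). Exact convergence rates of the neural tangent kernel in the large depth limit. arXiv:1905.13654.
- Jacot, Gabriel, Hongler (2018). Neural tangent kernel. NeurIPS.
- Jacot, Gabriel, Ged, Hongler (2019). Order and chaos: NTK views on DNN normalization, checkerboard and boundary artifacts. arXiv:1907.05715.
- Liang, Tran-Bach (2022). Mehler's formula, branching process, and compositional kernels of deep neural networks. JASA.
- Littwin et al. (2021). Implicit acceleration and feature learning in infinitely wide neural networks with bottlenecks. Preprint.
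- Lyu, Li (2020). Gradient descent maximizes the margin of homogeneous neural networks. ICLR.
- Matveev, Esser, Kutyniok, Seleznova (2026). Deviations from the NTK regime in CNNs under joint depth-width scaling. arXiv:2611.25624.
- Poole, Lahiri, Raghu, Sohl-Dickstein, Ganguli (2016). Exponential expressivity in deep neural networks through transient chaos. NeurIPS.
- Rawal, DeWeese (2026). A theory of saddle escape in deep nonlinear networks. arXiv:2605.01288.
- Saxe, McClelland, Ganguli (2014). Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. ICLR.
- Schoenholz, Gilmer, Ganguli, Sohl-Dickstein (2017). Deep information propagation. ICLR.
- Seleznova, Kutyniok (2022). Neural tangent kernel beyond the infinite-width limit. ICML.
- Shamir (2019). Exponential convergence time of gradient descent for one-dimensional deep linear neural networks. COLT.
- Xiao, Pennington, Schoenholz (2020). Disentangling trainability and generalization in deep neural networks. ICML.

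## A. The Infinite-Width Kernels

**Proof of Lemma 1.** Mehler's formula gives $K^{l+1}_{ab}/q^*=\mathcal C(K^l_{ab}/q^*)$ for a power series $\mathcal C$ with nonnegative coefficients. Infinitely many odd coefficients are positive. Also $\mathcal C(1)=1$, $\mathcal C'(1)=\chi$ and $\mathcal C''(1)<\infty$. On the closed unit disc,

$$|1-\mathcal C(w)|\le\chi|1-w|,\qquad 1-\mathcal C(w)=\chi(1-w)\big(1+O(|1-w|)\big).$$

Hence $\chi^{-l}(\mathcal C^{\circ l}-1)$ converges uniformly to a function $G$ that is negative on $[-1,1)$. We have $\zeta_{ab}=-q^*\chi^{-1}G(K^1_{ab}/q^*)$.

The nonconstant Taylor coefficients of $G$ are nonnegative and not all zero. Since $G\circ\mathcal C=\chi G$, infinitely many are positive. The entrywise powers of $K^1/q^*$ are positive sem-definite. They tend to the identity, because the inputs are distinct and $\sigma_b>0$. This proves the last claim.

Put $s_l=2(\Theta^l_{aa}-\Theta^l_{ab})$ and $\chi_l=\mathcal C'(K^l_{ab}/q^*)$. The NTK recursion reads

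$$s_{l+1}=2(q^*-K^{l+1}_{ab})+\chi_ls_l+2(\chi-\chi_l)\Theta^l_{aa}. \tag{3}$$

Here $\Theta^l_{aa}\to q^*/(1-\chi)$ and $\chi-\chi_l\sim\mathcal C''(1)\chi^l\zeta_{ab}/q^*$. So the increments of $\chi^{-l}s_l$ converge to a fixed positive multiple of $\zeta_{ab}$. ∎

To obtain (1), write the mean predictor as $\sum_a\alpha_a\Theta^l(x,x_a)$. Put $\mu=\Theta^l_{11}\sum_a\alpha_a$ and $c_a=c_1l\chi^l\alpha_a$. The linear system for $(\mu,c)$ converges to the one defining $f_\infty$, which is nonsingular by Lemma 1.

## B. Signal Propagation near Initialization

In this appendix, layers $1,\dots,M$ have width $n\ge L^{C_0}$, where $M\le L$. With high probability $\|W^l\|\le3\sqrt n$ and $|\beta^l|\le2\sqrt n$ for all $l$, and we assume this. Put

$$\epsilon_n=L/\sqrt n,\qquad q^l_a=|h_a^{l-1}|^2+\sigma_b^2,\qquad \delta^l=h^l_a-h^l_b .$$

Angle brackets around a single expression denote its average over the neurons of a layer.

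**Lemma 2.** *With high probability, for all $a\ne b$ and $l\le M+1$,*

$$q^l_a=q^*+O(\epsilon_n),\qquad q^l_a-q^l_b=O(\epsilon_n\chi^{l/2}),$$

$$|\delta^{l-1}|^2=2(q^*-K^l_{ab})\big(1+O(L\epsilon_n)\big),\qquad |z^l_a-z^l_b|_\infty\le CL\chi^{l/2}.$$

*For $l\le M$, the averages $\langle\phi_a'^2\rangle$, $\langle\phi_a'^2-\phi_b'^2\rangle$ and $\langle(\phi'_a-\phi'_b)^2\rangle$ differ from their infinite-width values by $O(L\epsilon_n)$ times $1$, $\chi^{l/2}$ and $\chi^l$ respectively.*

**Proof.** Condition on the layers below $l$, and let $d=|\delta^{l-1}|^2$. The pairs $(z^l_{ai},z^l_{bi})$ are i.i.d. Gaussian, and their difference has variance $d$. Gaussian tails give $|z^l_a-z^l_b|_\infty\le L\sqrt d$.

Let $\psi$ be one of $\phi,\phi^2,\phi',\phi'^2$. By Bernstein's inequality, the averages $\langle\psi_a\rangle$, $\langle\psi_a-\psi_b\rangle$ and $\langle(\psi_a-\psi_b)^2\rangle$ lie within $C\epsilon_n$, $C\epsilon_n\sqrt d$ and $C\epsilon_nd$ of their conditional means. Each of these bounds fails with probability at most $e^{-cL^2}$.

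Regard $(\psi(z_a)-\psi(z_b))^2$ as a function of $p=(z_a+z_b)/2$ and $w=z_a-z_b$. Its derivative $\partial_p^2$ is $O(w^2)$, and its derivative $\partial_p\partial_w$ is $O(|w|)$. By Gaussian interpolation, replacing $(q_a,q_b)$ by $(q^*,q^*)$ at fixed $d$ changes its mean by

$$O\big(d\,|q_a+q_b-2q^*|+\sqrt d\,|q_a-q_b|\big). \tag{4}$$

We now induct on $l$. Since $\phi\phi''\le0$, we have $0<\mathcal V'(q^*)\le\chi<\sqrt\chi$. This propagates both estimates on $q^l$.

By (4), $|\delta^l|^2=\mathcal D(d)(1+O(\epsilon_n))$, where $\mathcal D(d)=2q^*(1-\mathcal C(1-d/2q^*))$. Since $d\,\mathcal D'(d)/\mathcal D(d)=1+O(d)$, the logarithmic errors in $|\delta^l|^2$ satisfy $e_{l+1}\le(1+C\chi^l)e_l+C\epsilon_n$. They are therefore $O(L\epsilon_n)$. The claims about $\phi'$ follow from the same estimates. ∎

Fix an input. Let $D^l=\operatorname{diag}\phi'(z^l)$, $A^l=\sigma_wn^{-1/2}D^lW^l$ and $T^{k,l}=A^l\cdots A^{k+1}$.

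**Lemma 3.** *There is $C_2$ such that, with $\alpha=L^{-C_2}$, the following holds with high probability. Let $\hat A^l=\sigma_wn^{-1/2}\hat D^l\hat W^l$ be any matrices with $\hat D^l$ diagonal and*

$$\|\hat D^l\|\le2,\qquad|\hat D^l-D^l|\le(\alpha+C\chi^{l/2})\sqrt n,\qquad\|\hat W^l-W^l\|\le\alpha\sqrt n .$$

*Then $\|\hat A^l\cdots\hat A^{k+1}\|\lesssim\chi^{(l-k)/2}$ for all $k\le l\le M$.*

**Proof.** Let $v$ be a unit vector determined by the layers below $l$. Gaussian integration by parts gives

$$\mathbb E|A^lv|^2=\chi(q^l)+2\chi'(q^l)\langle h^{l-1},v\rangle^2\le\chi(q^l),$$

because $\chi(\cdot)$ is decreasing. So $|A^lv|^2\le\chi+2/L$, except with probability $e^{-cn/L^2}$. Split the coordinates into $O(L^3)$ blocks of size at most $n/L^3$, and take a union bound over a $\frac12$-net of the sphere of each block. This gives $\|T^{k,l}\|\le CL^{3/2}\chi^{(l-k)/2}$.

Given $T^{k,l}$, a fixed $p\times p$ submatrix of $W^{l+1}T^{k,l}$ has norm at most $3L\sqrt p\,\|T^{k,l}\|$, except with probability $e^{-L^2p/2}$. There are at most $n^{2p}$ such submatrices, so this bound holds for all of them and for all $p$.

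The first $O(\log L)$ layers contribute only a power of $L$. We may thus assume $|\hat D^l-D^l|\le2\alpha\sqrt n$. Let $E^l$ keep the entries of $\hat D^l-D^l$ that exceed $\sqrt\alpha$ in modulus. There are at most $4\alpha n$ of them. Write

$$\hat A^l=A^l+\sigma_wn^{-1/2}E^lW^l+F^l,\qquad\|F^l\|\le C\sqrt\alpha .$$

First omit the $F^l$ and expand the product. Between two consecutive factors $E$ the submatrix bound applies. So a term with $r\ge1$ factors $E$ has norm at most $P^2(P\sqrt\alpha)^{r-1}\chi^{(l-k)/2}$, where $P$ is a power of $L$ that does not depend on $C_2$. There are at most $L^r$ such terms. For large $C_2$ their sum is at most $3LP^2\chi^{(l-k)/2}$.

Expanding in the $F^l$ then gives a second geometric series, which also converges for large $C_2$. ∎

From now on, hats denote quantities evaluated at $\theta$, and unhatted ones in this appendix and in Lemma 6 are evaluated at $\theta_0$.

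**Lemma 4.** *There is $C_3$ such that with high probability, whenever $|\theta-\theta_0|\le R\le L^{-C_3}\sqrt n$ and $l\le M$,*

$$|\hat z^l-z^l|+\sqrt n\,|\hat h^l-h^l|\lesssim R,$$

$$|(\hat z^l_a-\hat z^l_b)-(z^l_a-z^l_b)|+\sqrt n\,|\hat\delta^l-\delta^l|\lesssim R\chi^{l/2}.$$

**Proof.** Let $\hat D^l$ contain the divided differences of $\phi$ between $z^l$ and $\hat z^l$. Then

$$\hat h^l-h^l=\hat A^l(\hat h^{l-1}-h^{l-1})+O(R/\sqrt n).$$

The first claim below layer $l$ implies $|\hat D^l-D^l|\lesssim R$. For large $C_3$, Lemma 3 therefore applies through layer $l$. Summing the recursion closes the induction.

Next use divided differences between the two inputs, so that $\delta^l=A^l_{ab}\delta^{l-1}$ and $\hat\delta^l=\hat A^l_{ab}\hat\delta^{l-1}$. Lemma 3 applies to the $\hat A^l_{ab}$. In the recursion for $\hat\delta^l-\delta^l$, the forcing term $(\hat A^l_{ab}-A^l_{ab})\delta^{l-1}$ has norm at most

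$$Cn^{-1/2}\big(R|\delta^{l-1}|+|\hat D^l_{ab}-D^l_{ab}|\,|z^l_a-z^l_b|_\infty\big)\lesssim Rn^{-1/2}\chi^{l/2}.$$

Summing gives the bound on $\hat\delta^l-\delta^l$. The bound on pre-activations follows from $z^l_a-z^l_b=W^l\delta^{l-1}$. ∎

## C. The Plateau

The gradient in the output bias gives $|\bar r|\le Cg$. We also use the identities

$$\Delta+\tfrac m2|\bar r|^2=\langle\tilde y,\tilde f\rangle-\tfrac12|\tilde f|^2=\langle\tilde r,\tilde f\rangle+\tfrac12|\tilde f|^2. \tag{5}$$

**Lemma 5.** *Let $\mathcal L(\theta_0)\le L^2$, $\rho\ge e^{-CL}$, $Q\ge1$, $R\ge QL^2$ and $Q\rho R\le1/L$. Suppose that on the ball $|\theta-\theta_0|\le R$,*

$$|\tilde f|\le Q\rho\,(1+|\theta-\theta_0|),\qquad g\ge c\rho|r|. \tag{6}$$

*Then for a small constant $c'$, the flow first reaches $\Delta=\Delta_1:=c'\rho R$ at a time $t_1$ with*

$$cR/(Q^2\rho)\le t_1\le CR/\rho,$$

*and its path length up to $t_1$ is at most $R$.*

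**Proof.** The first stage lasts while $\Delta\le-C'Q\rho L$, for a large constant $C'$. As long as the path length is $O(L)$, (5) and (6) give $m|\bar r|^2\ge|\Delta|$. Hence $g^2\ge c|\Delta|$, with $c$ independent of $C'$. The path length in this stage is therefore at most $\int d\Delta/g\le2L/\sqrt c$, which justifies the assumption. The stage takes time $O(L)$.

In the second stage $\Delta$ rises to $\Delta_1$, gaining at most $2\Delta_1$. Here $|r|\ge c$, so $g\ge c\rho$. The path length is at most $C\Delta_1/\rho\le R/2$, and the duration is at most $C\Delta_1/\rho^2$.

At time $t_1$, (5) and (6) force $|\theta-\theta_0|\ge cR/Q$. At least half of this displacement occurs in the second stage. By Cauchy–Schwarz, the squared displacement in that stage is at most $2\Delta_1t_1$. This gives the lower bound. ∎

## D. Uniform Width

### D.1 Proof of Proposition 3

Put $\Lambda=\log(1/\Delta_1)$ and $N_0=C_4\Lambda\sqrt n$, with $C_4$ large. Let $N$ be $N_0$ plus the path length since $t_1$, so that $|U|\le N$. Consider a time at which $\Delta_1\le\Delta\le\eta$ and $u=Ng\le u_0$, where $u_0$ is a small constant. We will show that

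$$2\Delta\le u\Big(1+\frac C{\log(1/u)}\Big). \tag{7}$$

**Step 1: a small gradient forces nearly equal activations.** Let $\Phi\in\mathbb R^{m\times n}$ be the centered matrix of the $\phi(z_a)$, so that $\tilde f=\sigma_wn^{-1/2}\Phi U^\top$. The gradients in $U$ and $\beta'$ give $|\tilde r^\top\Phi|\le C\sqrt n\,g$. Hence $|\langle\tilde r,\tilde f\rangle|\le Cu$.

By (5), $|\tilde f|^2\le2\eta+Cu$, which is below $s^2$ by a fixed margin. So $\tilde r^\top=(\tilde y-\tilde f)^\top$ is bounded below on centered vectors. This is the only use of affine independence. We conclude that

$$|\Phi|\le C\sqrt n\,g\le Cu,\qquad|\tilde f|\le Cu,\qquad\Delta\le\langle\tilde r,\tilde f\rangle+Cu^2. \tag{8}$$

In particular $u\ge c\Delta_1$. The threshold $\tau:=\frac12\sqrt{\log(1/u)}$ is thus large, and at most $C\Lambda$.

**Step 2: one affine motion for each neuron.** Let $\omega_i=\max_{a,b}|\phi(z_{ai})-\phi(z_{bi})|$, so that $|\omega|\le2|\Phi|$. We choose an affine function $\lambda_i$ and a number $k_i$ such that, for all $a$,

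$$\phi'(z_{ai})\lambda_i(z_{ai})=\phi(z_{ai})+k_i+O(\omega_i/\tau^2),\qquad\phi'(z_{ai})\lambda_i(z_{ai})=O(1/\tau^2). \tag{9}$$

Call neuron $i$ *active* if $|z_{ai}|\le\tau$ for some $a$. Both activations satisfy $\phi'(z)\ge ce^{-z^2}$, so $\phi'\ge u^{1/3}$ on $[-\tau-1,\tau+1]$. Since $\omega_i\le Cu$, all pre-activations of an active neuron lie within $\omega_iu^{-1/3}$ of each other. Take $\lambda_i(z)=z-z_{1i}$. The Taylor error is $O(\omega_i^2u^{-2/3})=O(\omega_iu^{1/3})$, and (9) follows.

For any other neuron, the pre-activations have a common sign, say positive. Let $z_*>\tau$ be the smallest of them. Put $\psi=-\phi''/\phi'$, which is $2\tanh z$ for $\tanh$ and $2z$ for erf. Take the constant function $\lambda_i=-1/\psi(z_*)$. The second bound in (9) is then immediate. The error in the first is

$$\int_{z_*}^{z_{ai}}\phi'(z)\Big(\frac{\psi(z)}{\psi(z_*)}-1\Big)\,dz .$$

For $\tanh$ the bracket is $O(e^{-2\tau})$. For erf, the mean of $z-z_*$ under the weight $\phi'$ is at most $1/(2z_*)$. In both cases the integral is $O(\omega_i/\tau^2)$.

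**Step 3: a parameter direction of norm at most $N$.** Let $\Pi$ be the orthogonal projection onto the span of the current vectors $h_a-h_1$. Let $W'=W(t_1)(I-\Pi)$. Define a direction $v$ as follows.

- For an active neuron, its weight and bias components are $W_i-W'_i$ and $\beta_i+(W'_ih_1-z_{1i})/\sigma_b$.
- For any other neuron, they are $0$ and $\lambda_i/\sigma_b$.
- For the readout, they are $U$ and $\beta'-\bar f/\sigma_b$.
- All remaining components vanish.

Along $v$, the pre-activation $z_{ai}$ moves with velocity $\lambda_i(z_{ai})$. The readout components move $f_a$ with velocity $\tilde f_a$.

The vector $v$ is a coordinate projection of $\theta-\theta(t_1)$ plus a remainder. Since $\Pi$ has rank less than $m$, and $|z_{1i}|\le\tau+1$ for active neurons, the remainder has norm $O(\tau\sqrt n)$. Hence $|v|\le N$.

By (8) and (9), the hidden-layer components move the centered outputs with velocity

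$$\tilde f+O\big(|U||\omega|/(\sqrt n\,\tau^2)\big)=\tilde f+O(u/\tau^2).$$

They move the mean output with velocity $O(N/\tau^2)$. Since $|r|\le C$ and $|\bar r|\le Cg$,

$$u\ge-\langle\nabla\mathcal L,v\rangle\ge2\langle\tilde r,\tilde f\rangle-Cu/\tau^2 .$$

Together with (8), this proves (7).

**Step 4: integration.** Whether or not $u\le u_0$, we now have, throughout $\Delta_1\le\Delta\le\eta$,

$$\frac1u\le\frac1{2\Delta}\Big(1+\frac C{\log(e+1/\Delta)}\Big).$$

The first equation in (2) gives $N^2\le C\Lambda^CN_0^2\,\Delta/\Delta_1$. The second gives

$$T_\eta-t_1\le C\Lambda^C\,\frac{N_0^2}{\Delta_1}\int_{\Delta_1}^\eta\frac{d\Delta}\Delta .\qquad∎$$

### D.2 Proof of Theorem 1

Take $M=L$ and $\rho=\kappa^{-1/2}$. We check (6) on the ball of radius $L^{-C}\sqrt n$, with $C$ large.

With high probability, $\mathcal L(\theta_0)\le L^2$ and $|\tilde f(\theta_0)|\le L\rho$. Since $f_a-f_b=\hat W^{L+1}\hat\delta^L$, Lemma 4 gives the first bound in (6) with $Q\lesssim1$.

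By Lemmas 1, 2 and 4, the vectors $\hat h^L_a-\hat h^L_1$ for $2\le a\le m$ have smallest singular value at least $c\rho$. The gradient in $W^{L+1}$ therefore has norm at least $c\rho\,|(r_a)_{a\ge2}|-C|\bar r|$. With $|\bar r|\le Cg$, this gives the second bound in (6).

Apply Lemma 5 with $R=L^{-C'}\min\{\sqrt n,\sqrt\kappa\}$, choosing first $C'$ and then $C_0$ large. It yields $t_1\approx\min\{\kappa,\sqrt{n\kappa}\}$. Since $\Delta_1\to0$, we have $T_\eta\ge t_1$, which is part 1.

The bound $g\ge c\rho|r|$ limits the path length inside the larger ball to $CL\sqrt\kappa$. If $n\ge L^C\kappa$ for a sufficiently large $C$, the flow never leaves that ball. Part 3 follows, and so does part 2 in this range.

For smaller $n$ we have $\Delta_1\approx\sqrt{n/\kappa}$. Proposition 3 gives

$$T_\eta\lesssim\sqrt{n\kappa}\lesssim\min\{\kappa,\sqrt{n\kappa}\}.\qquad∎$$

## E. A Narrow Head

Let $M=L-j$, $Z_a=z^{M+1}(x_a)\in\mathbb R^\nu$ and $\rho=\sqrt{L/\kappa}$. We call layers $1,\dots,M+1$ the *trunk*. Let $J_a$ be the Jacobian of $Z_a$ in the trunk parameters, and put $B_a=\partial f_a/\partial Z_a$. The symbol $\varepsilon$ denotes a bound of the form $e^{-cL}$, so it absorbs powers of $L$. Set

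$$\Gamma_{ab}=\Theta^{M+1}_{ab}-\Theta^{M+1}_{a1}-\Theta^{M+1}_{1b}+\Theta^{M+1}_{11}\qquad(a,b\ne1).$$

By Lemma 1, $\Gamma/\rho^2$ converges to a positive multiple of the positive definite matrix $(\zeta_{a1}+\zeta_{1b}-\zeta_{ab})$.

### E.1 The Tangent Kernel of the Trunk

Differences between inputs can be much smaller than $n^{-1/2}$. We therefore need estimates relative to their size.

**Lemma 6.** *With high probability, at initialization $\|J_a\|\le C$ and, in operator norm,*

$$(J_a-J_1)(J_b-J_1)^\top=\Gamma_{ab}I+O(\varepsilon\rho^2),\qquad(J_a-J_1)J_1^\top=O(\varepsilon\rho).$$

*Moreover, whenever $|\theta-\theta_0|\le R$ with $1\le R\le n^{1/6}$,*

$$\|\hat J_a-J_a\|\lesssim R/\sqrt n,\qquad\|(\hat J_a-\hat J_b)-(J_a-J_b)\|\le\varepsilon\rho .$$

**Proof.** Since $\nu\lesssim1$, we may argue entry by entry. Lemma 2 gives $\|A^l_a-A^l_b\|\lesssim\chi^{l/2}$. Telescoping with Lemma 3 then gives $\|T^{k,l}_a-T^{k,l}_b\|\lesssim\chi^{l/2}$. Summing over layers, the Jacobians $H^l_a=\partial h^l_a/\partial\theta$ satisfy

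$$\|H^l_a\|\lesssim n^{-1/2},\qquad\|H^l_a-H^l_b\|\lesssim n^{-1/2}\chi^{l/2}. \tag{10}$$

*Initialization.* Let $w_i$ be row $i$ of $W^l$. The gradient of $z^l_{ai}$ is $\gamma_{ai}=(w_iH^{l-1}_a,h^{l-1}_a,\sigma_b)$, where the last two entries refer to the parameters of neuron $i$. Define

$$p^l_a=|H^{l-1}_a|^2+q^l_a,\qquad s^l=|H^{l-1}_a-H^{l-1}_b|^2+|\delta^{l-1}|^2 .$$

By (10) and the Hanson–Wright inequality, the following holds for all $i$ at once. The quantities

$$|\gamma_{ai}|^2,\qquad|\gamma_{ai}|^2-|\gamma_{bi}|^2,\qquad|\gamma_{ai}-\gamma_{bi}|^2$$

equal $p^l_a$, $p^l_a-p^l_b$ and $s^l$, up to errors $\lesssim n^{-1/2}$ times $1$, $\chi^{l/2}$ and $\chi^l$. The corresponding inner products between two distinct rows vanish up to the same errors.

Row $i$ of $H^l_a$ is $\sigma_wn^{-1/2}\phi'_a\gamma_{ai}$, and

$$|\phi'_a\gamma_a-\phi'_b\gamma_b|^2=\phi'_a\phi'_b|\gamma_a-\gamma_b|^2+(\phi'_a-\phi'_b)^2\,\frac{|\gamma_a|^2+|\gamma_b|^2}2+(\phi_a'^2-\phi_b'^2)\,\frac{|\gamma_a|^2-|\gamma_b|^2}2 .$$

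Average over $i$ and apply Lemma 2. Up to errors of the three sizes above,

$$p^{l+1}_a=q^*+\chi p^l_a,\qquad p^{l+1}_a-p^{l+1}_b=\chi(p^l_a-p^l_b),$$

and $s^l$ obeys (3). Each recursion has a multiplier of modulus at most $\chi$, so the errors grow by at most a factor $CL$. Taking $l=M+1$ and polarizing gives the claims at initialization.

*Stability.* Fix a row $w$ of $W^{M+1}$. Let $\pi^l_a=(wT^{l,M}_a)^\top$ be its backpropagated signal. Given the lower layers, $\pi^l_a$ is Gaussian, so

$$|\pi^l_a|_\infty\lesssim\chi^{(M-l)/2},\qquad|\pi^l_a-\pi^l_b|_\infty\lesssim\chi^{M/2}.$$

We have $\pi^{l-1}=A^{l\top}\pi^l$, and Lemma 4 gives $|(\hat A^l-A^l)^\top v|\lesssim R|v|_\infty$ for every $v$. With Lemma 3 this yields $|\hat\pi^l-\pi^l|\lesssim R\chi^{(M-l)/2}$.

For differences, use

$$\pi^{l-1}_a-\pi^{l-1}_b=A_a^{l\top}(\pi^l_a-\pi^l_b)+\sigma_wn^{-1/2}W^{l\top}(D^l_a-D^l_b)\pi^l_b .$$

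By Lemmas 2 and 4, the matrix $D^l_a-D^l_b$ changes by $\lesssim R\chi^{l/2}$ in Frobenius norm. Hence $\|\hat D^l_a-\hat D^l_b\|\lesssim R\chi^{l/2}$. So all forcing terms in the perturbed recursion are $\lesssim R^2\chi^{M/2}$. By Lemma 3, the same bound holds for the change in $\pi^l_a-\pi^l_b$.

The gradient in layer $l\le M$ is $\sigma_wn^{-1/2}D^l\pi^l\otimes(h^{l-1},\sigma_b)$, and in layer $M+1$ it is $(h^M,\sigma_b)$. These change by $\lesssim R/\sqrt n$. Their differences between two inputs change by $\lesssim R^2\chi^{M/2}/\sqrt n$. ∎

On the ball of radius $n^{1/6}$, Lemma 6 and the gradient in $\beta^{M+1}$ give

$$g\ge\Big|\sum_ar_aB_a\hat J_a\Big|\ge c\,\Big|\sum_ar_aB_a\Big|+c\rho\Big(\sum_ar_a^2|B_a|^2\Big)^{1/2}. \tag{11}$$

Below, all quantities are evaluated at the current parameters unless stated otherwise.

### E.2 The Plateau

We check (6) with $R=L^4$ and $Q=CL$. The following hold with high probability at initialization.

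- The weight matrices above layer $M+1$ have norm at most $3\sqrt\nu$.
- $|Z_a-Z_1|\le C\sqrt\nu\,\rho$ and $|\tilde f|\le L\rho$.
- For $l>M$, the entries of $\partial f/\partial h^l$ are at most $L$. Indeed, given the hidden layers they are Gaussian with bounded variance.
- $c\le|B_a|\le C$. To see this, apply the row concentration used in Lemma 6 to $\partial h^l/\partial Z$. Each of the $j$ layers multiplies its squared Frobenius norm by $\sigma_w^2\langle\phi'^2\rangle+o(1)$.

A displacement $R'\le R$ moves each pre-activation vector in the head by $O(R')$. It therefore moves $B_a$ by $O(LR'/\sqrt\nu)=o(1)$. So (11) gives $g\ge c\rho|r|$.

The same displacement moves $Z_a-Z_1$ by $O(\rho R')$. Since $f_a-f_1=B_1(Z_a-Z_1)+O(\varepsilon\rho)$, the first bound in (6) follows.

Lemma 5 now gives a time $t_1\approx\sqrt\kappa$ at which $\rho\le\Delta=o(1)$ and the path length is at most $L^4$.

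### E.3 Convergence to Zero Loss

Let $N$ be $N_0$ plus the path length since time $0$, where $N_0$ is a sufficiently large power of $L$. Put $S=\rho N^{j+1}$. Consider the maximal interval starting at $t_1$ on which

$$S\le L(2N_0)^{j+1}\Delta. \tag{12}$$

On this interval $S\lesssim1$. Hence $N\lesssim\rho^{-1/(j+1)}$, which implies $N\le n^{1/6}$ and $\rho N^j\le\varepsilon$. Errors of size $\varepsilon S$ may be written as $\varepsilon\Delta$.

**The head is nearly linear on the data.** For $l>M$,

$$|z^l_a-z^l_1|\le C\rho N^{l-M},\qquad|\partial f/\partial z^l|\le CN^{L+1-l}.$$

The Taylor remainder in hidden layer $l$ thus changes the output by at most $CS\rho N^{l-M}\le\varepsilon S$. For all inputs $a,b$ and all $l>M$, we obtain

$$\frac{\partial f_b}{\partial z^l}\,(z^l_a-z^l_1)=f_a-f_1+O(\varepsilon\Delta). \tag{13}$$

In particular $|\tilde f|\le C\rho N|B_b|+\varepsilon\Delta$ for every $b$. By (5), $\Delta\le|\tilde y||\tilde f|$. So (11) gives

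$$u=Ng\ge c\,|r||\tilde f|. \tag{14}$$

**An Euler direction.** Let $\Pi$ project onto the span of the initial vectors $h^M_a-h^M_1$. In the trunk, let $v$ equal $\theta-\theta_0$, with the initial value of $W^{M+1}\Pi$ added to the block $W^{M+1}$. This added matrix has norm $\lesssim1$ with high probability. Above the trunk, let $v$ equal $\theta$.

By Lemma 6, the trunk part moves $Z_a-Z_1$ with velocity $Z_a-Z_1+O(\varepsilon\rho N)$. It moves $Z_1$ with velocity $Z_1$, up to an error $\lesssim1+N^2/\sqrt n\lesssim1$. For $l>M+1$, the part in layer $l$ directly moves $z^l_a$ with velocity $z^l_a$.

Now adjust the bias components of $v$. At each neuron with $l>M$ and $|z^l_{1i}|\le L^2$, cancel the direct motion on the input $x_1$. The output is such a neuron, since the loss is bounded. These adjustments have norm $\lesssim1$. At all other neurons of the head, $\phi'\le e^{-L^2}$ on every input, so their contribution is $O(\varepsilon\Delta)$.

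We have $|v|\le N-N_0/2$. By (13), the direction $v$ moves $f_a$ with velocity $(j+1)(f_a-f_1)+O(\varepsilon\Delta)$. Using $|\bar r|\le Cg$, $|\tilde f|\le C$ and (5), we obtain

$$u\ge(j+1)\big(\Delta-\tfrac12|\tilde f|^2\big)-\varepsilon\Delta. \tag{15}$$

**Integration.** While $\Delta\le\mathcal L_*/2$ we have $|r|\ge c$, so (14) gives $|\tilde f|\le Cu$. Then (15) implies

$$\frac1u\le\frac{1+\varepsilon+C\Delta}{(j+1)\Delta}.$$

By (2), and since $\Delta(t_1)\ge\rho$,

$$N^{j+1}\le C(2N_0)^{j+1}\Delta/\rho. \tag{16}$$

Once $\Delta\ge\mathcal L_*/2$ we have $|\tilde f|\ge c$, so $u\ge c|r|$. As $d\Delta=-|r|\,d|r|$, equation (2) shows that $N$ grows only by a further constant factor. Thus (16) holds on the whole interval. It improves (12), so the interval is unbounded. The path has finite length, and $\theta$ converges.

Since $j\ge1$, (16) gives $N^2\lesssim\Delta/\rho$. By (2), the time from $t_1$ until $\Delta=\mathcal L_*/2$ is $\lesssim\rho^{-1}\int d\Delta/\Delta\lesssim\sqrt\kappa$. Afterwards $\dot{\mathcal L}\le-c\mathcal L/N^2$, with $N^2\lesssim\sqrt\kappa$. Together with $T_\eta\ge t_1$, this proves part 1 of Theorem 2.

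### E.4 The Learned Function

Define vectors in $\mathbb R^\nu$ by

$$k_1=\int_0^\infty\sum_ar_aB_a^\top\,dt,\qquad k_a=\int_0^\infty r_aB_a^\top\,dt\quad(2\le a\le m).$$

By (11), the norms of these integrands integrate to at most $CN$ and $CN/\rho$, where $N$ now denotes its final value. By Lemma 6, the total displacement of the trunk is

$$J_1^\top k_1+\sum_{a\ge2}(J_a-J_1)^\top k_a+O(\varepsilon N),$$

with the Jacobians taken at $\theta_0$. Applying Lemma 6 again gives, for $b=0,2,\dots,m$,

$$Z_b-Z_1=\sum_{a\ge2}\Gamma_{ba}k_a+O(\sqrt\nu\,\rho+\varepsilon\rho N).$$

Multiply by the final value of $B_1$, whose norm is at most $CN^j$. Using (13), $\rho N^j\le\varepsilon$ and $S\lesssim1$, we get

$$f_b-f_1=\sum_{a\ge2}\Gamma_{ba}\,B_1k_a+O(\varepsilon).$$

The network interpolates the training set, so the equations with $b\ge2$ determine the scalars $B_1k_a$ up to $O(\varepsilon/\rho^2)$. Let $\Gamma'=(\Gamma_{ab})_{a,b\ge2}$. Then

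$$f(x_0;\theta_\infty)=y_1+\sum_{a,b\ge2}\Gamma_{0a}(\Gamma'^{-1})_{ab}(y_b-y_1)+O(\varepsilon).$$

On the other hand, (1) gives

$$f_\infty(x_b)-y_1=\sum_{a\ge2}(\zeta_{b1}+\zeta_{1a}-\zeta_{ba})\,c_a .$$

Since $\Gamma/\rho^2$ converges to a positive multiple of this matrix, $f(x_0;\theta_\infty)=f_\infty(x_0)+o(1)$. This proves part 2 of Theorem 2. ∎
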